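# A Randomized Algorithm for Tensor Singular Value Decomposition with Optimal Error for a Given Budget of Passes and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized subspace iteration computes a truncated tensor singular value decomposition (t-SVD) of tubal rank $R$ in any number $v\ge2$ of passes over an $I_1\times I_2\times I_3$ tensor. With $M$ words of memory per frontal slice, the bound on its relative excess error is proportional to $R(I_1+I_2)/M$. We propose algorithms that replace this quantity by $R/\sqrt M$. Three passes give an expected squared Frobenius error within a factor $1+O(R/\sqrt M)$ of the optimum, for every tensor. Thus $O((I_1+I_2)R+R^2/\varepsilon^2)$ words per slice suffice for a factor $1+\varepsilon$. Even for matrices, the best additive term previously known to us is $R^2/\varepsilon^4$. If the singular value gap is known to be at most $\tau\le1/2$, then $v\ge 2$ passes give the factor $1+O(vR\tau^{v-2}/\sqrt M)$. For each fixed $v$ and large tensors, we show that these rates are optimal in $R$, $M$ and $\tau$ among all algorithms based on adaptive linear measurements.

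## 1. Introduction

Tensor decompositions carry low-rank matrix approximation over to data with more than two modes [1]. Among them, the t-SVD [2] retains a central property of the matrix SVD: its truncation is a best approximation of the prescribed tubal rank. When a tensor is stored out of core or on several machines, the scarce resources in computing it are the passes over the data and the numbers kept between passes.

Randomized subspace iteration [3] was adapted to the t-SVD in [4]. Following the matrix method of Bjarkason [5], Ahmadi-Asl, Phan and Cichocki [6] allowed any number $v\ge2$ of passes and gave an average error bound. For tubal rank $R$, oversampling $P$ and singular value gap $\tau$, this analysis bounds the expected squared error by the optimum times

$$1+\frac{R}{P-1}\,\tau^{2v-4}.\tag{1}$$

(A larger exponent is printed in [6]. Remark 1 shows that it cannot hold.) For the basic randomized SVD, no choice of test matrix improves the coefficient $R/(P-1)$ in large dimensions [7]. Block Krylov methods [8, 9] converge faster as $v$ grows, and the number of matrix–vector products needed is known up to logarithms [10, 11]. In all these methods, each unit of oversampling costs a full-length vector per slice.

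For one pass this cost is unavoidable: a factor $1+\varepsilon$ requires $\Omega((I_1+I_2)R/\varepsilon)$ words [12]. The closest work to ours is that of Boutsidis, Woodruff and Zhong [13], who separated $\varepsilon$ from the dimensions by sketching a matrix on both sides. They find a good subspace in two passes, and hence a factorization in three, using $O((I_1+I_2)R+R^2/\varepsilon^4)$ numbers. They also record an $\Omega(\varepsilon^{-2})$-bit communication lower bound.

This paper makes three contributions.

- A three-pass algorithm that needs no gap and reduces the term $R^2/\varepsilon^4$ to $R^2/\varepsilon^2$.
- An algorithm for any number of passes that gains a further factor $\tau^{v-2}$ from a gap.
- A matching lower bound for all adaptive linear algorithms, including those that mix the frontal slices.

For fixed $v\ge3$ and $O(MI_3)$ words, the orders of the relative excess error are as follows.

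| Method | Relative excess error |
|---|---|
| Subspace iteration [4, 6] | $R(I_1+I_2)\,\tau^{2v-4}/M$ |
| Two-sided sketch [13] (matrices, constant probability) | $(R/\sqrt M)^{1/2}$ |
| Theorem 4 | $R\,\tau^{v-2}/\sqrt M$ |
| Lower bound, Theorem 5 (large tensors) | $R\,\tau^{v-2}/\sqrt M$ |

Several ingredients come from earlier work. Lifting the singular vectors of a two-sided sketch, and solving a sketched rank-constrained regression, are ideas of [13]. Power iteration on a sketch is studied in [14, 15], and a separate sketch for the core matrix is used in [16]. Our basic probabilistic tool is from [17]. The lower bound uses a spiked Gaussian input and controls the information gained round by round, as in [18, 19].

Section 2 fixes the notation, and Section 3 recalls the t-SVD and subspace iteration. Section 4 contains the algorithms and theorems, and Section 5 applies them to distributed data. Section 6 concludes. All longer proofs are in the Appendix.

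## 2. Preliminaries

Tensors are real and are written $\underline{\mathbf X}$. Matrices are written $X$ and have entries in $\mathbb F\in\{\mathbb R,\mathbb C\}$. Gaussian matrices have independent standard entries over the same field. We write $\|\cdot\|$ for the spectral norm, $\mathcal P_Y$ for the orthogonal projector onto the range of $Y$, and $\operatorname{orth}(Y)$ for an orthonormal basis of that range.

The rank-$j$ truncated SVD of $X$ is $[X]_j$. For $X\in\mathbb F^{I_1\times I_2}$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$ and $1\le R<\min\{I_1,I_2\}$, put

$$E=X-[X]_R,\qquad \Delta=\|E\|_F,\qquad e(Z)=\|X-Z\|_F^2-\Delta^2 .$$

We say that $X$ has *gap at most $\tau$* if $\sigma_{R+1}\le\tau\sigma_R$. The letter $C$ denotes an absolute constant that may change from line to line. The integers $C_1$ and $C_2$ are absolute constants fixed in the Appendix.

**Definition 1 (Linear algorithm).** A *$v$-pass linear algorithm with budget $M$* evaluates at most $MI_3$ real linear functionals of $\underline{\mathbf X}$ in each of $v$ passes. The functionals may depend on random choices and on all answers from earlier passes.

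We always take an integer $M\ge(I_1+I_2)R$, which is the size of the output per slice. In particular, $\sqrt M\ge R$. Arithmetic is exact, and a word holds one real number or $O(\log M)$ bits.

**Definition 2 (Sign matrix).** A *sign matrix* $\Pi$ with $r$ rows has $4r$-wise independent entries, each uniform on $\{\pm r^{-1/2}\}$. Its *distortion* on a subspace with orthonormal basis $Q$ is $\|Q^*(\Pi^T\Pi-I)Q\|$.

A random polynomial over a finite field of characteristic two generates any entry of $\Pi$ from a seed of $O(r)$ words. Only the seed is stored. Sign matrices named $\Gamma$ act on vectorized matrices: $\Gamma(Z)=\Gamma\operatorname{vec}(Z)$, and $\Gamma^*$ is the adjoint of this map.

**Definition 3 (Sketching pair).** A *$(\kappa,\eta)$-pair* for $X$ consists of two independent sign matrices: $\Psi$ of size $r\times I_2$ and $\Phi$ of size $4C_1r\times I_1$, where $r=\lceil C_1\kappa/\eta^2\rceil$.

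## 3. Tensor SVD and randomized subspace iteration

Let $X^{(1)},\dots,X^{(I_3)}$ be the frontal slices of $\mathrm{fft}(\underline{\mathbf X},[\,],3)$, and let $\sigma^{(i)}_j$ be their singular values. The t-product $*$ multiplies corresponding Fourier slices, and the transpose takes their adjoints. The t-SVD consists of their SVDs, and the tubal rank is their largest rank [2]. By Parseval's identity,

$$\|\underline{\mathbf X}\|_F^2=\frac1{I_3}\sum_{i=1}^{I_3}\|X^{(i)}\|_F^2 .\tag{2}$$

The least squared error at tubal rank $R$ is therefore

$$\Delta(\underline{\mathbf X})^2=\frac1{I_3}\sum_{i=1}^{I_3}\sum_{j>R}(\sigma_j^{(i)})^2.$$

For a matrix $X$, let $Y_q=XX^*X\cdots\Omega$ have $q$ alternating factors $X,X^*$, where $\Omega$ is Gaussian with $R+P$ columns. The $v$-pass method of [5, 6] returns $X_0=[\mathcal P_{Y_{v-1}}X]_R$ for even $v$. For odd $v$, it applies this construction to $X^*$ and takes the adjoint. The following bound is standard.

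**Theorem 1** (cf. [3, 4, 6]). *If $X$ has gap at most $\tau$ and $P\ge2$, then*

$$\mathbb E\|(I-\mathcal P_{Y_q})[X]_R\|_F^2\le\frac{R}{P-1}\tau^{2q-2}\Delta^2,\qquad \mathbb E\,e(X_0)\le\frac R{P-1}\tau^{2v-4}\Delta^2 .$$

We write $\mathrm{SI}(v)$ for this method with $P=R+1$. Its output satisfies $\mathbb E\|X-X_0\|_F^2\le2\Delta^2$.

## 4. Pass- and memory-efficient randomized algorithms for computation of the t-SVD

Both algorithms below keep only $O(R)$ vectors at full length. All further oversampling takes place in compressed coordinates. Random objects are drawn independently.

The idea of the first algorithm is as follows. A square sketch of order $s\approx\sqrt M$ identifies subspaces, of some dimension $\rho\le s$, that capture $[X]_R$ up to squared error $O(R\Delta^2/s)$. We must then choose $R$ directions inside them. The dimension $\rho$ is large only when $\sigma_R^2=O(\Delta^2/\rho)$, and then a distortion of $\rho/s$ is affordable. This distortion requires about $s^2/\rho$ rows for $\rho$ vectors, so the storage is $O(s^2)$ whatever $\rho$ is.

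> **Algorithm 1: Three-pass truncated SVD without a gap.**
>
> **Input:** $X$, $R$, $M$. Put $s=\lceil2\sqrt M\rceil$.
>
> 1. *(Pass 1.)* Draw an $(s,\frac14)$-pair and store $B=\Phi_1X\Psi_1^T$, with singular values $b_j$. Let $\rho_1$ be the least $j\in\{2R,\dots,s\}$ with $b_{j+1}\le b_R/6$, or $s$ if there is none. Let $W_1$ hold the $\rho_1$ leading right singular vectors of $B$. Do the same for $X^*$ to get $\rho_2,\Psi_2,W_2$.
> 2. Put $\rho=\max\{\rho_1,\rho_2\}$. Define, without forming them, $T_1=X\Psi_1^TW_1$ and $T_2=X^*\Psi_2^TW_2$.
> 3. *(Pass 2.)* Draw sign matrices $\Phi,\Psi$ with $\lceil32C_1s^2/\rho\rceil$ rows and $\Gamma,\Gamma'$ with $s^2$ rows. Write $\mathcal S(Z)=\Phi Z\Psi^T$. Store $\Phi T_1$, $\Psi T_2$, $\Gamma(\mathcal S(X))$ and $\Gamma'(X)$.
> 4. During the same two passes, compute $X_0$ by $\mathrm{SI}(2)$.
> 5. Define $\widetilde B=\mathcal S(X_0)+\Gamma^*\Gamma(\mathcal S(X-X_0))$. Find $K_1,K_2$, with $R$ columns each, minimizing $\|\widetilde B-\Phi T_1K_1K_2^*(\Psi T_2)^*\|_F$.
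> 6. *(Pass 3.)* Compute the two factors of $X_1=(T_1K_1)(T_2K_2)^*$.
> 7. Return $\widehat X=X_1$ if $\|X_1-X_0\|_F\le4\|\Gamma'(X-X_0)\|$. Otherwise return $\widehat X=X_0$.

Step 5 is solved by a truncated SVD of $\operatorname{orth}(\Phi T_1)^*\widetilde B\operatorname{orth}(\Psi T_2)$. The entries of $\widetilde B$ are generated as needed.

When there is a gap, we iterate with a wide block on a sketch that is too large to store. We reduce the block to $R$ columns just before the last pass.

> **Algorithm 2: Truncated SVD with an arbitrary number of passes.**
>
> **Input:** $X$, $R$, $M$, $v\ge2$ and a bound $\tau\in(0,\frac12]$ on the gap. Put $L=\lceil\sqrt M\tau^v/v\rceil$. All steps share the same $v$ passes.
>
> 1. Compute $X_0$ by $\mathrm{SI}(v)$. If $\tau^{v-2}\le R/\sqrt M$, return $\widehat X=X_0$.
> 2. Compute $Y_v$ with $P=R+1$. If $L\le R$, put $Q_1=\operatorname{orth}(Y_v)$ and skip Steps 3 and 4.
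> 3. *(Passes $1,\dots,v-1$.)* Draw a $(\lceil L\tau^{-2v}\rceil,\frac1{8v})$-pair and define $B=\Phi X\Psi^T$ without forming it. Compute $J=B^*BB^*\cdots\Omega$ with $v-1$ alternating factors, where $\Omega$ is Gaussian with $C_2L$ columns. Let $W$ hold the $R$ leading left singular vectors of $J$.
> 4. *(Pass $v$.)* Compute $Q_1=\operatorname{orth}([X\Psi^TW,\;Y_v])$.
> 5. Apply Steps 2–4 to $X^*$ to get $Q_2$.
> 6. Store $\Gamma(X)$ for a sign matrix $\Gamma$ with $M$ rows. Define $\widetilde X=X_0+\Gamma^*\Gamma(X-X_0)$ without forming it.
> 7. Return $\widehat X=Q_1[Q_1^*\widetilde XQ_2]_RQ_2^*$.

Both algorithms return a matrix of rank at most $R$ in factored form.

**Theorem 2** (Average Frobenius error of Algorithm 1). *Algorithm 1 uses three passes and $O(M)$ words. For every $X$,*

$$\mathbb E\|X-\widehat X\|_F^2\le\Big(1+\frac{CR}{\sqrt M}\Big)\sum_{j>R}\sigma_j^2 .$$

**Theorem 3** (Average Frobenius error of Algorithm 2). *Algorithm 2 uses $v$ passes and $O(M)$ words. If $X$ has gap at most $\tau\le\frac12$, then*

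$$\mathbb E\|X-\widehat X\|_F^2\le\Big(1+\frac{CvR}{\sqrt M}\,\tau^{v-2}\Big)\sum_{j>R}\sigma_j^2 .$$

The proofs of both theorems are in the Appendix.

For a tensor, let $\tau_i\in(0,1]$ be a known bound on the gap of $X^{(i)}$, chosen equal on conjugate slices. The choice $\tau_i=1$ is always valid. For $i\le\lfloor I_3/2\rfloor+1$, apply Algorithm 2 to $X^{(i)}$ if $\tau_i\le\frac12$, and Algorithm 1 otherwise. Work over $\mathbb R$ on the self-conjugate slices, and obtain the remaining slices by conjugation. Small QR and SVD factorizations, followed by the inverse FFT, give a real truncated t-SVD $\widehat{\underline{\mathbf X}}=\underline{\mathbf U}*\underline{\mathbf S}*\underline{\mathbf V}^T$ of tubal rank at most $R$.

**Theorem 4** (Average Frobenius error of the t-SVD). *Let $v\ge3$. Put $\phi_v(\tau)=v\tau^{v-2}$ for $\tau\le\frac12$, and $\phi_v(\tau)=1$ otherwise. The procedure above is a $v$-pass linear algorithm with budget $O(M)$. It reads the entries in any order, uses $O(MI_3)$ words, and satisfies*

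$$\big(\mathbb E\|\underline{\mathbf X}-\widehat{\underline{\mathbf X}}\|_F\big)^2\le\mathbb E\|\underline{\mathbf X}-\widehat{\underline{\mathbf X}}\|_F^2\le\frac1{I_3}\sum_{i=1}^{I_3}\Big(1+\frac{CR}{\sqrt M}\,\phi_v(\tau_i)\Big)\sum_{j>R}(\sigma_j^{(i)})^2 .$$

*The same holds for $v=2$ if all $\tau_i\le\frac12$.*

*Proof.* Each entry of $\underline{\mathbf X}$ contributes a known multiple of itself to one entry of each Fourier slice. Everything collected in a pass is real-linear in the slice, so all slices can share the passes. Apply Theorems 2 and 3, identity (2) and Jensen's inequality. ∎

To compare with (1), take $M=(I_1+I_2)(R+P)$, the memory of the method of [6]. The new excess is of order

$$\frac{R\,\phi_v(\tau)}{\sqrt{(I_1+I_2)(R+P)}}.$$

For fixed $R,P,v,\tau$ it tends to zero as $I_1+I_2$ grows. The excess in (1), and the one printed in [6], stay constant. For small dimensions or very small $\tau$, bound (1) can be smaller. Both bounds are known in advance, so the better method can be selected.

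Since $\phi_v(\tau)\le2^v\tau^{v-2}$, the next theorem matches Theorem 4 up to a factor depending only on $v$.

**Theorem 5** (Lower bound). *Let $v\ge1$ and $0<\tau\le1$. Suppose that $\ln I_3\le\sqrt M$ and*

$$\min\{I_1,I_2\}\ge100\,(1000/\tau)^v\sqrt M .$$

*Consider any $v$-pass linear algorithm with budget $M$ that returns $\underline{\mathbf Q}\in\mathbb R^{I_2\times\ell\times I_3}$ with $\ell\le3R$ and $\underline{\mathbf Q}^T*\underline{\mathbf Q}=\underline{\mathbf I}$. There is a tensor with $\Delta(\underline{\mathbf X})>0$, all of whose Fourier slices have gap at most $\tau$, such that*

$$\mathbb E\|\underline{\mathbf X}-\underline{\mathbf X}*\underline{\mathbf Q}*\underline{\mathbf Q}^T\|_F^2\ge\Big(1+\frac{0.4}{1000^{v}}\,\frac{R}{\sqrt M}\,\tau^{v-2}\Big)\Delta(\underline{\mathbf X})^2 .$$

The proof is in the Appendix. The bound also covers algorithms that return an approximation of tubal rank at most $3R$, because projecting onto its right singular tensor cannot increase the error.

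**Remark 1.** Theorems 2 and 4 of [6] state the exponent $2(2v-1)$ for an odd number $v$ of passes. Their proof analyzes $(X^TX)^v\Omega$, whereas the algorithm forms $(X^TX)^{(v-1)/2}\Omega$. Making this substitution gives (1).

The printed mean-square bound is in fact false. Take $R=1$, $P=2$, $I_3=1$, $I_1=I_2=\lceil3\cdot10^4(1000/\tau)^{2v}\rceil$ and $M=3I_1$. Theorem 5 gives a relative excess of at least $c_v\tau^{2v-2}$, with $c_v>0$ depending only on $v$. This exceeds $\tau^{4v-2}$ for small $\tau$.

## 5. An application to distributed tensors

**Corollary 6.** *Let $\underline{\mathbf X}$ be the sum of tensors held by $N$ machines, and let $0<\varepsilon\le1$. A coordinator can compute a truncated t-SVD of tubal rank at most $R$, with expected squared error at most $(1+\varepsilon)\Delta(\underline{\mathbf X})^2$, in three rounds. The total communication is $O\big(NI_3((I_1+I_2)R+R^2/\varepsilon^2)\big)$ words.*

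*Proof.* Use Theorem 4 with all $\tau_i=1$ and $M=\lceil(I_1+I_2)R+C^2R^2/\varepsilon^2\rceil$. In each round the coordinator sends its state to the machines. Each machine returns the measurements of its own tensor, and the coordinator adds them. ∎

## 6. Conclusion and future works

For each fixed $v\ge3$ and large tensors, the optimal relative excess error of a $v$-pass linear algorithm for the t-SVD has order $R\tau^{v-2}/\sqrt M$.

Our results concern passes, memory and communication. The algorithms run in polynomial time but do more arithmetic than subspace iteration, and we have not tested them numerically. Unlike [13], we do not bound the bit length of the stored numbers. Three questions remain: the best dependence on $v$, whether Algorithm 2 can dispense with a known gap bound, and whether two passes suffice in Theorem 2.

## 7. Appendix

If $\Delta=0$, all the algorithms return $X$ almost surely. We therefore assume $\Delta>0$.

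**Proof of Theorem 1.** Write $Y_q=U\Sigma^qG$, where $X=U\Sigma V^*$ and $G$ is Gaussian. Split $U$, $\Sigma$ and the rows of $G$ after index $R$. Then

$$Y_qG_1^\dagger\Sigma_1^{1-q}=U_1\Sigma_1+U_2\Sigma_2^qG_2G_1^\dagger\Sigma_1^{1-q}.$$

The first bound follows from the independence of $G_1,G_2$ and the inverse Wishart mean: $\mathbb E\|G_1^\dagger\|_F^2$ equals $R/(P-1)$ over $\mathbb R$ and $R/P$ over $\mathbb C$. The second follows from

$$e([\mathcal P_YX]_R)\le e(\mathcal P_Y[X]_R)=\|(I-\mathcal P_Y)[X]_R\|_F^2.\qquad∎$$

### 7.1. Auxiliary propositions

For an integer $\kappa\ge1$, put $\|Z\|_{[\kappa]}=\max\{\|Z\|,\|Z\|_F/\sqrt\kappa\}$. The first proposition is a form of the stable-rank product bound of [17]. We include the argument because we need complex matrices.

**Proposition 7.** *Let $\Pi$ be a sign matrix with $r\ge\kappa$ rows, and let $D=\Pi^T\Pi-I$. For fixed complex vectors $x,y$ and matrices $Z,Z'$,*

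$$\|x^*Dy\|_{L^{2\kappa}}\le C\sqrt{\kappa/r}\,\|x\|\|y\|,\tag{3}$$

$$\big\|\,\|Z^*DZ'\|\,\big\|_{L^{2\kappa}}\le C\sqrt{\kappa/r}\,\|Z\|_{[\kappa]}\|Z'\|_{[\kappa]}.\tag{4}$$

*Proof.* Suppose first that the signs are fully independent and that $x$ is a real unit vector. Then $x^TDx$ is an average of $r$ independent centered variables with bounded subexponential norm. Bernstein's inequality [20, §2.8] gives (3) for $y=x$. The moment in question involves only $4\kappa$ entries at a time, so limited independence suffices. Polarization and separation of real and imaginary parts give (3) in general.

The unit sphere of $\mathbb C^\kappa$ has a $\frac14$-net of size at most $9^{2\kappa}$. Hence any random matrix $N$ with at most $\kappa$ rows and columns satisfies

$$\big\|\,\|N\|\,\big\|_{L^{2\kappa}}\le162\sup_{\|x\|=\|y\|=1}\|x^*Ny\|_{L^{2\kappa}}.\tag{5}$$

This proves (4) when $ZZ^*$ and $Z'Z'^*$ are projectors of rank at most $\kappa$.

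If $\|Z\|_{[\kappa]}\le1$, the eigenvalues of $ZZ^*$ lie in $[0,1]$ and sum to at most $\kappa$. So $ZZ^*$ is a convex combination of such projectors. The quantity $\|Z^*DZ'\|^2$ is convex in each of $ZZ^*$ and $Z'Z'^*$. Minkowski's inequality in $L^\kappa$ completes the proof. ∎

By Markov's inequality we can fix $C_1$ with the following property. If $0<\eta\le1$ and $r\ge C_1\kappa/\eta^2$, each of these statements fails with probability at most $e^{-\kappa}$:

- $\Pi$ has distortion at most $\eta$ on a given subspace of dimension at most $\kappa$.
- $\|\Pi Z\|^2\le(1+\eta)\|Z\|_{[\kappa]}^2$ for a given $Z$.
- $\|\Pi Z\|_F^2\le(1+\eta)\|Z\|_F^2$ for a given $Z$.

The last statement follows by summing (3) over the columns. We also use $\mathbb E\|\Pi Z\|_F^2=\|Z\|_F^2$.

**Proposition 8.** *For orthogonal projectors $\mathcal P_1,\mathcal P_2$, put*

$$\alpha_1=\|(I-\mathcal P_1)[X]_R\|_F,\qquad\alpha_2=\|[X]_R(I-\mathcal P_2)\|_F,\qquad\alpha^2=\alpha_1^2+\alpha_2^2 .$$

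*Then $A=\mathcal P_1[X]_R\mathcal P_2$ satisfies $\|A-[X]_R\|_F\le\alpha$ and $e(A)\le2\alpha^2$.*

*Proof.* The first claim follows from the orthogonal decomposition $[X]_R-A=(I-\mathcal P_1)[X]_R+\mathcal P_1[X]_R(I-\mathcal P_2)$. For every $Z$,

$$e(Z)=\|Z-[X]_R\|_F^2-2\operatorname{Re}\langle E,Z\rangle.\tag{6}$$

Since $E^*[X]_R=0$ and $[X]_RE^*=0$,

$$\langle E,A\rangle=\big\langle E,\;(I-\mathcal P_1)[X]_R\,[X]_R^\dagger\,[X]_R(I-\mathcal P_2)\big\rangle .$$

The second argument has nuclear norm at most $\alpha_1\alpha_2/\sigma_R$, and $\|E\|\le\sigma_R$. Thus $2|\langle E,A\rangle|\le\alpha^2$. ∎

The next proposition transfers an approximation of a two-sided sketch back to $X$.

**Proposition 9.** *Let $\kappa\ge R$ and $\eta\le\frac14$. Let $B=\Phi X\Psi^T$ for a $(\kappa,\eta)$-pair, with singular values $b_j$. There is a random variable $\xi$ with $\mathbb E\xi^2\le CR\Delta^2/\kappa$, and an event of probability at least $1-Ce^{-\kappa}$, on which*

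$$\begin{gathered}(1-\eta)\sigma_R\le b_R\le3\max\{\sigma_R,\Delta/\sqrt\kappa\},\\ b_{R+1}\le(1+\eta)\|E\|_{[\kappa]},\qquad\sum_{j>R}b_j^2\le4\Delta^2 .\end{gathered}\tag{7}$$

*On the same event, for every $\ell\ge R$ and every $W$,*

$$\|(I-\mathcal P_{X\Psi^TW})[X]_R\|_F\le2\|(I-\mathcal P_{BW})[B]_\ell\|_F+C\xi+2\sqrt R\,b_{\ell+1}\mathbf 1\{b_{\ell+1}>\tfrac23\sigma_R\}.\tag{8}$$

*Proof.* Write $[X]_R=U\Sigma V^*$, $F=X\Psi^T$ and $N=\Phi E\Psi^T$. Put

$$\xi=\|E\Psi^T\Psi V\|_F+\|N\Psi V\|_F+\|N^*\Phi U\|_F .$$

Since $EV=0$ and $E^*U=0$, the second-moment case of (3) gives the bound on $\mathbb E\xi^2$.

Expose $\Psi$ first and then $\Phi$. With the stated probability, all of the following hold:

- $\Psi$ has distortion at most $\eta$ on the range of $V$.
- $\Phi$ has distortion at most $\eta$ on the range of $U$ and on the leading $R$-dimensional left singular subspace of $F$.
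- $\Phi$ has distortion at most $\frac12$ on the whole range of $F$.
- $\|N\|\le(1+\eta)\|E\|_{[\kappa]}$ and $\|N\|_F\le(1+\eta)\Delta$.

The upper bounds in (7) follow from $B=\Phi[X]_R\Psi^T+N$. The lower bound follows from $b_R\ge\sqrt{1-\eta}\,\sigma_R(F)$ and $\sigma_R(F)\ge\sigma_R(U^*F)\ge\sqrt{1-\eta}\,\sigma_R$.

Let $\widetilde U\widetilde\Sigma\widetilde V^*$ be the compact SVD of $\Phi[X]_R\Psi^T$. Its smallest singular value is $\widetilde\sigma\ge\frac34\sigma_R$. The matrix $V^\sharp=\Psi V(V^*\Psi^T\Psi V)^{-1}$ has the same range as $\widetilde V$. It satisfies $\|V^\sharp\|\le\sqrt2$ and $\|FV^\sharp-U\Sigma\|_F\le2\xi$. Also $\|Fz\|\le\sqrt2\|Bz\|$ for all $z$. Therefore

$$\begin{aligned}\|(I-\mathcal P_{FW})[X]_R\|_F&\le2\xi+\min_K\|F(V^\sharp-WK)\|_F\\&\le2\xi+2\|(I-\mathcal P_{BW})B\widetilde V\|_F\\&\le2\xi+2\|(I-\mathcal P_{BW})[B]_\ell\|_F+2\|(B-[B]_\ell)\widetilde V\|_F .\end{aligned}$$

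We bound the last norm by Wedin's argument [21]. Write $B-[B]_\ell=U_2D_2V_2^*$ using the trailing singular vectors of $B$. Put $x=\|U_2^*\widetilde U\|_F$ and $y=\|V_2^*\widetilde V\|_F$. The norm is at most $b_{\ell+1}y\le\sqrt R\,b_{\ell+1}$. Moreover,

$$D_2V_2^*\widetilde V=U_2^*\widetilde U\widetilde\Sigma+U_2^*N\widetilde V,\qquad D_2U_2^*\widetilde U=V_2^*\widetilde V\widetilde\Sigma+V_2^*N^*\widetilde U .$$

Taking norms and adding gives $(\widetilde\sigma-b_{\ell+1})(x+y)\le\sqrt2\,\xi$. If $b_{\ell+1}\le\frac23\sigma_R$, then $b_{\ell+1}\le8(\widetilde\sigma-b_{\ell+1})$, and so $b_{\ell+1}y\le8\sqrt2\,\xi$. ∎

The last proposition justifies narrowing the block before the final pass.

**Proposition 10.** *There are absolute constants $C_2$ and $c_0\in(0,1]$ with the following property. Let $v\ge2$, $p=v-1$ and $L\ge R$. Let $B$ be fixed, with at least $2L$ columns and at least as many rows as columns. Define $\nu\ge0$ by $\nu^{2v}=L^{-1}\sum_{j>R}b_j^{2v}$, and compute $W$ as in Step 3 of Algorithm 2. There is an event $\mathcal F$ of probability at least $1-Ce^{-L}$ such that:*

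*(a) On $\mathcal F$, $\;\|(I-\mathcal P_{BW})B\|\le C\max\{b_{R+1},\nu\}$.*

*(b) If $b_R>0$, $b_{R+1}\le\frac23b_R$ and $\nu^v\le c_0b_R^v$, then*

$$\mathbb E\big[\|(I-\mathcal P_{BW})[B]_R\|_F^2\,\mathbf 1_{\mathcal F}\big]\le CR\,\nu^{2v}/b_R^{2p}.$$

*Proof.* In singular coordinates we may take $B=D$ diagonal and, after scaling, $J=D^pG$. Here $G$ has $w=C_2L$ columns and independent Gaussian entries of variance $1/w$. Split $D$ and the rows of $G$ into the first $R$ indices $(D_1,G_1)$ and the rest $(D_2,G_2)$. Split the rest into its first $L$ indices $(D',G')$ and the remainder $(D'',G'')$. With $t=\operatorname{tr}(D''^{2p})/w$, we have $J^*J-tI=A+H$, where

$$A=G_1^*D_1^{2p}G_1,\qquad H=H'+H'',\qquad H'=G'^*D'^{2p}G',\qquad H''=G''^*D''^{2p}G''-tI .$$

We use a standard consequence of Bernstein's inequality and a $\frac14$-net [20, §§2.8, 4.4]. If $\Xi$ is standard Gaussian with $m$ columns and $\Lambda\succeq0$ is fixed, then with probability at least $1-2e^{-m}$,

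$$\|\Xi^*\Lambda\Xi-(\operatorname{tr}\Lambda)I\|\le C\big(\sqrt m\,\|\Lambda\|_F+m\|\Lambda\|\big).$$

Apply this to the adjoint of the first $R+L$ rows of $G$, to $G''$ and to $G_2$. Note that $\|D''^{2p}\|\le\|D_2^{2p}\|_F/\sqrt L\le b_{R+1}^{v-2}\nu^v$. For $C_2$ large enough we obtain an event $\mathcal F$ on which

$$\begin{gathered}\|G_1G_1^*-I\|\le\tfrac18,\qquad\|G'\|^2\le\tfrac98,\\ \|H''\|\le Cb_{R+1}^{v-2}\nu^v,\qquad\|D_2^vG_2\|\le C(b_{R+1}^v+\nu^v).\end{gathered}\tag{9}$$

Let $Z$ hold the $R$ leading eigenvectors of $A+H$, and let $Z_\perp$ hold the others. By Weyl's inequality, the eigenvalues belonging to $Z_\perp$ have modulus at most $\|H\|$. The range of $\mathcal P=\mathcal P_{BW}$ contains that of $D^vGZ$.

*Part (a).* Take any $\beta>\max\{b_{R+1},\nu\}$. Then $\|AZ_\perp\|\le2\|H\|\le C\beta^{2p}$, so $\|D_1^{2p}G_1Z_\perp\|\le C\beta^{2p}$. Since $v\le2p$, every $b\ge0$ satisfies $b^{2v}\le\beta^{2v}+\beta^{2v-4p}b^{4p}$. Hence $\|D_1^vG_1Z_\perp\|\le C\beta^v$. With (9), this gives

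$$\|(I-\mathcal P)D^vG\|\le\|D^vGZ_\perp\|\le C\beta^v .$$

Subtract the block $D_2^vG_2$, multiply on the right by $G_1^\dagger$, and use $\|D_2^v\|\le\beta^v$. This yields $\|(I-\mathcal P)D^v\|\le C\beta^v$. For unit vectors $z$, Jensen's inequality gives $\|Dz\|^v\le\|D^vz\|$, as in [3]. Thus $\|(I-\mathcal P)D\|\le C\beta$.

*Part (b).* Put $\lambda=b_R^{2p}$. We have $0\preceq H'\preceq\frac12\lambda I$. For $c_0$ small enough, also $\|H''\|\le\frac18\lambda$. Consequently,

$$\|H\|\le\tfrac58\lambda,\qquad\lambda_R(A)\ge\tfrac78\lambda,\qquad\lambda_R(A+H)\ge\tfrac68\lambda .$$

Let $O$ be an orthonormal eigenbasis for the range of $A$, and let $O_\perp$ complete it. Both depend only on $G_1$. Write $\Lambda_O,\Lambda_Z,\Lambda_\perp$ for the diagonal eigenvalue matrices belonging to $O,Z,Z_\perp$. As in [22],

$$O_\perp^*Z\Lambda_Z=O_\perp^*HZ,\qquad\Lambda_\perp Z_\perp^*O-Z_\perp^*O\Lambda_O=Z_\perp^*HO .$$

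These identities imply

$$\|O_\perp^*Z\|\le\tfrac56,\qquad\|Z_\perp^*O\|_F\le\min\{\sqrt R,\;4\|HO\|_F/\lambda\}.$$

Let $S=ZZ^*O=O-Z_\perp Z_\perp^*O$. The matrix $G_1S=(G_1O)(O^*ZZ^*O)$ has an inverse of norm at most $C$. The columns of $D^vGS(G_1S)^{-1}D_1^{-p}$ lie in the range of $\mathcal P$, and its top block is $D_1$. Hence

$$\begin{aligned}\|(I-\mathcal P)[D]_R\|_F&\le Cb_R^{-p}\|D_2^vG_2S\|_F\\&\le Cb_R^{-p}\Big(\|D_2^vG_2O\|_F+\sqrt R\,\nu^v+b_{R+1}^v\|HO\|_F/\lambda\Big).\end{aligned}$$

By (9), $\|HO\|_F\le Cb_{R+1}^{v-2}\big(\|D_2^vG_2O\|_F+\sqrt R\,\nu^v\big)$. Since $b_{R+1}^{2v-2}\le\lambda$, the third term is absorbed by the first two. Finally, $O$ is independent of $G_2$, so

$$\mathbb E\|D_2^vG_2O\|_F^2=\frac Rw\|D_2^v\|_F^2\le R\nu^{2v}.\qquad∎$$

### 7.2. Proof of Theorem 2

*Memory.* The first-pass sketches, $\Phi T_1$, $\Psi T_2$, the two vector sketches and all seeds take $O(s^2)$ words. The remaining factors take $O((I_1+I_2)R+s^2)$ words. The contribution of one entry of $X$ to any stored quantity can be computed from the seeds within this space.

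*The first pass.* Let $\mathcal E$ be the intersection of the events of Proposition 9 for $X$ and $X^*$. Work on $\mathcal E$.

If the test in Step 1 succeeds, (7) gives $b_{\rho_1+1}\le\frac12\max\{\sigma_R,\Delta/\sqrt s\}$. Otherwise $b_{\rho_1+1}^2\le4\Delta^2/(s-R)\le8\Delta^2/s$. In both cases, the last term of (8) with $\ell=\rho_1$ is at most $C\Delta\sqrt{R/s}$. The first term vanishes for $W=W_1$. The same holds for $X^*$. Define $A$ and $\alpha$ by Proposition 8 with $\mathcal P_1=\mathcal P_{T_1}$ and $\mathcal P_2=\mathcal P_{T_2}$. Then

$$\mathbb E[\alpha^2\mathbf 1_{\mathcal E}]\le CR\Delta^2/s.\tag{10}$$

If $\rho_1>2R$, then $b_{\rho_1}>b_R/6\ge\sigma_R/8$. Also $(\rho_1-R)b_{\rho_1}^2\le4\Delta^2$. The same applies to $\rho_2$, so $\rho>2R$ implies $\rho\sigma_R^2\le C\Delta^2$. It follows that

$$\sum_{R<j\le2R}\sigma_j^2\le\frac{CR\Delta^2}\rho,\qquad\|X-[X]_{2R}\|_{[2\rho]}^2\le\frac{C\Delta^2}\rho.\tag{11}$$

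For $\rho=2R$ the first inequality is trivial. In all cases the second follows from the first.

*The second pass.* Condition on first-pass sketches in $\mathcal E$ and on $X_0$. Put

$$d=\|X-X_0\|_F\ge\Delta,\qquad\Theta=\alpha+d\sqrt{R/\rho}.$$

Write $X-A=E_1+E_2$, where $E_1=[X]_{2R}-A$ and $E_2=X-[X]_{2R}$. By (11),

$$\|E_1\|_F+\sqrt R\,\|E_2\|\le C\Theta.\tag{12}$$

Let $Q_1=\operatorname{orth}([T_1,[X]_{2R}])$ and $Q_2=\operatorname{orth}([T_2,[X]_{2R}^*])$. Each has at most $2\rho$ columns. The space $\mathcal L$ of matrices $Q_1KQ_2^*$ contains $A$, $E_1$ and $X_1$.

Let $\delta$ be the larger of the distortions of $\Phi$ on the range of $Q_1$ and of $\Psi$ on the range of $Q_2$. By (4), $\mathbb E\delta\le C\rho/s$. Both sign matrices have at least $32C_1s$ rows, so $\mathbb P(\delta>\frac14)\le2e^{-2s}$. When $\delta\le\frac14$,

$$|\langle\mathcal SZ,\mathcal SZ'\rangle-\langle Z,Z'\rangle|\le3\delta\|Z\|_F\|Z'\|_F\qquad(Z,Z'\in\mathcal L).\tag{13}$$

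Put $N=\widetilde B-\mathcal S(X)=(\Gamma^*\Gamma-I)\mathcal S(X-X_0)$, and let

$$\zeta=\big\|Q_1^*\big(\mathcal S^*(\mathcal SE_2+N)-E_2\big)Q_2\big\| .$$

We claim that

$$\mathbb E[\zeta^2\mathbf 1_{\delta\le1/4}]\le C\rho d^2/s^2.\tag{14}$$

To see this, let $F=E_2(\Psi^T\Psi-I)Q_2$. Then

$$Q_1^*(\mathcal S^*\mathcal SE_2-E_2)Q_2=Q_1^*F+Q_1^*(\Phi^T\Phi-I)(E_2Q_2+F).$$

By (4) with $\kappa=2\rho$ and by (11), $\mathbb E\|F\|^2\le C\rho\Delta^2/s^2$. The matrix $E_2Q_2+F$ has at most $2\rho$ columns, so its $[2\rho]$-norm equals its spectral norm. Applying (4) conditionally on $\Psi$ gives the same bound for the second summand.

For the remaining term $(\Phi Q_1)^*N(\Psi Q_2)$, condition on $\Phi,\Psi$ with $\delta\le\frac14$. Apply (3) to $\Gamma$ with $\kappa=2\rho\le s^2$, and then use (5). The expected squared norm is at most $C(\rho/s^2)\|\mathcal S(X-X_0)\|_F^2$. Since $\mathbb E\|\mathcal S(X-X_0)\|_F^2=d^2$, claim (14) follows.

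*The regression.* Suppose $\delta\le\frac14$. Let $H=X_1-A$, which lies in $\mathcal L$ and has rank at most $2R$. The matrix $A$ is a feasible value of $T_1K_1K_2^*T_2^*$ in Step 5. Hence

$$\|\mathcal SH\|_F^2\le2\operatorname{Re}\langle\mathcal SH,\mathcal S(E_1+E_2)+N\rangle .$$

Using (13) and the definition of $\zeta$, we get

$$\begin{aligned}e(X_1)-e(A)&=\|H\|_F^2-2\operatorname{Re}\langle H,X-A\rangle\\&\le3\delta\|H\|_F^2+\big(6\delta\|E_1\|_F+2\sqrt{2R}\,\zeta\big)\|H\|_F .\end{aligned}$$

By (12), $|\langle H,X-A\rangle|\le C\Theta\|H\|_F$. Since $3\delta\le\frac34$, the inequality first gives $\|H\|_F\le C(\Theta+\sqrt R\zeta)$. Substituting this back gives

$$e(X_1)\le2\alpha^2+C\big(\delta\Theta^2+\sqrt R\,\zeta\Theta+R\zeta^2\big).$$

By (14), $\mathbb E[R\zeta^2\mathbf 1_{\delta\le1/4}]\le C(\rho/s)^2\Theta^2$. As $\rho\le s$,

$$\mathbb E[e(X_1)\mathbf 1_{\delta\le1/4}]\le2\alpha^2+C\frac\rho s\Theta^2\le C\Big(\alpha^2+\frac Rsd^2\Big).$$

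Now remove the conditioning, using (10) and $\mathbb Ed^2\le2\Delta^2$. For $\mathcal G=\mathcal E\cap\{\delta\le\frac14\}$ we obtain

$$\mathbb E[e(X_1)\mathbf 1_{\mathcal G}]\le CR\Delta^2/s,\qquad\mathbb P(\mathcal G^c)\le Ce^{-s}.$$

*The final test.* Let $d'=\|\Gamma'(X-X_0)\|$. The output always satisfies $\|X-\widehat X\|_F\le d+4d'$. If $X_1$ is rejected and $d'\ge d/2$, then $\|X-X_1\|_F>d$, so rejection reduces the error. Thus

$$e(\widehat X)\le e(X_1)\mathbf 1_{\mathcal G}+d^2\mathbf 1_{d'<d/2}+(d+4d')^2\mathbf 1_{\mathcal G^c}.$$

By (3) and Chebyshev's inequality, $\mathbb P(d'<d/2\mid X_0)\le C/s^2$. The event $\mathcal G$ is independent of $(X_0,\Gamma')$, and $\mathbb Ed'^2=\mathbb Ed^2$. Taking expectations gives $\mathbb E\,e(\widehat X)\le CR\Delta^2/s$. ∎

### 7.3. Proof of Theorem 3

Put $p=v-1$ and $\varepsilon=vR\tau^{v-2}/\sqrt M$. If the algorithm stops in Step 1, then $\tau^{2v-4}\le\varepsilon$ and Theorem 1 applies. Assume that it continues, so that $R^2/M\le\varepsilon$.

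*Memory.* Step 3 runs only if $L>R\ge1$, and then $L\le2\sqrt M\tau^v/v$. Both dimensions of $B$ are $O(v^2L\tau^{-2v})$. Each iterate therefore takes $O(v^2L^2\tau^{-2v})=O(M)$ words. The seeds and all other stored objects also take $O(M)$ words.

*The subspaces.* Define $A,\alpha_1,\alpha_2,\alpha$ by Proposition 8 with $\mathcal P_j=Q_jQ_j^*$. We show that $\mathbb E\alpha_1^2\le C\varepsilon\Delta^2$. The argument for $\alpha_2$ is identical.

If $L\le R$, then $\tau^{2v-2}\le\varepsilon$ and Theorem 1 applies. Otherwise put

$$\kappa=\lceil L\tau^{-2v}\rceil,\qquad\eta=\frac1{8v},\qquad\mu^2=\frac{\tau^{2p}\Delta^2}L,\qquad a=\max\{\sigma_R,\mu\}.$$

Then $R\mu^2\le\varepsilon\Delta^2$ and $\Delta^2/\kappa\le\tau^2\mu^2$. In particular, $\mathbb E\xi^2\le CR\mu^2$ in Proposition 9. On the event of that proposition,

$$b_{R+1}\le(1+\eta)\tau a,\qquad\nu^{2v}\le\frac{4b_{R+1}^{2p}\Delta^2}L\le6a^{2p}\mu^2,\qquad b_R^{2j}\ge\tfrac34\sigma_R^{2j}\quad(1\le j\le v).$$

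We use (8) with $\ell=R$ and distinguish two cases.

- If $\sigma_R\ge3\mu/c_0$, then $a=\sigma_R$, $\nu^v\le c_0b_R^v$ and $b_{R+1}\le\frac23\min\{b_R,\sigma_R\}$. The last term of (8) vanishes. By Proposition 10(b), the first has second moment at most $CR\mu^2$ on $\mathcal F$.
- If $\sigma_R<3\mu/c_0$, then $\max\{b_{R+1},\nu\}\le2a\le C\mu$. By Proposition 10(a), the first and last terms of (8) are at most $C\sqrt R\mu$ on $\mathcal F$.

The events of Propositions 9 and 10 fail with total probability at most $Ce^{-L}\le C/L$, independently of $Y_v$. The range of $Q_1$ contains that of $Y_v$. By Theorem 1, failure therefore contributes at most $C\tau^{2p}\Delta^2/L=C\mu^2$. Altogether, $\mathbb E\alpha^2\le C\varepsilon\Delta^2$.

*The core and the truncation.* Let $\omega=\|Q_1^*(\widetilde X-X)Q_2\|_F$. We have $\widetilde X-X=(\Gamma^*\Gamma-I)(X-X_0)$, and each $Q_j$ has at most $4R$ columns. Applying the second-moment case of (3) entrywise gives

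$$\mathbb E\omega^2\le CR^2\Delta^2/M\le C\varepsilon\Delta^2 .$$

Since the gap is at most $\frac12$, the matrix $[X]_R$ is a best rank-$R$ approximation of $[X]_R+2E$. So every $Z$ of rank at most $R$ satisfies $4\operatorname{Re}\langle E,Z\rangle\le\|Z-[X]_R\|_F^2$. By (6), this gives $\|Z-[X]_R\|_F^2\le2e(Z)$.

The output satisfies $\|\widetilde X-\widehat X\|_F\le\|\widetilde X-A\|_F$. Consequently,

$$e(\widehat X)\le e(A)+2\omega\|\widehat X-A\|_F\le2\alpha^2+2\omega\Big(\alpha+\sqrt{2e(\widehat X)}\Big).$$

Thus $e(\widehat X)\le C(\alpha^2+\omega^2)$, and taking expectations finishes the proof. ∎

### 7.4. Proof of Theorem 5

*The input.* In this proof the Fourier transform of a data tensor is scaled to be unitary. Put

$$\theta=50/\tau,\qquad n=\big\lceil100(20\theta)^v\sqrt M\big\rceil\le\min\{I_1,I_2\}.$$

The input vanishes outside an $n\times n\times I_3$ block, where

$$\underline{\mathbf X}=\theta\sqrt n\,\underline{\mathbf Z}+\underline{\mathbf G}.$$

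The tensor $\underline{\mathbf G}$ has independent real standard Gaussian entries. The Fourier slices of $\underline{\mathbf Z}$ are $U_iV_i^*$, where $U_i,V_i$ are the first $R$ columns of independent Haar matrices. We use $SO(n)$ on self-conjugate slices and $U(n)$ on one slice of each conjugate pair. The other slices are determined by conjugation.

Let $\pi$ be the joint law of the Haar matrices. By invariance, $\underline{\mathbf Z}$ is a centered real random vector with covariance $(R/n^2)I$.

*An information inequality.* We use the following concentration result [23, Theorem 5.17]. Give a product of copies of $SO(n)$ and $U(n)$ the $\ell_2$-sum of the Frobenius metrics. Every $\lambda$-Lipschitz function $f$ then satisfies

$$\pi(f\ge\mathbb E_\pi f+t)\le\exp\big(-(n-2)t^2/(24\lambda^2)\big).$$

For $\lambda=2$ and $n\ge4$, integration gives $\mathbb E_\pi\exp\big(n(f-\mathbb E_\pi f)_+^2/384\big)\le2$.

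Fix the algorithm's random choices. We may assume that its functionals, restricted to the block, are orthonormal across all passes. Indeed, subtracting components whose values are already known loses no information. Let $\mathcal K_t$ be the Kullback–Leibler divergence of the first of the following laws from the second:

- the joint law of the Haar matrices and the answers in passes $1,\dots,t$;
- the product of $\pi$ and the law of those answers on the input $\underline{\mathbf G}$.

Suppose these answers select a nonnegative 2-Lipschitz function $f$, and that every possible selection has $\mathbb E_\pi f^2\le b$. The Donsker–Varadhan inequality states that $\mathbb E_{\mathbb P}g\le\mathrm{KL}(\mathbb P\|\mathbb P')+\ln\mathbb E_{\mathbb P'}e^g$. Apply it to $g=n(f-\mathbb E_\pi f)_+^2/384$, and use $f^2\le2b+2(f-\mathbb E_\pi f)_+^2$. This gives

$$\mathbb Ef^2\le2b+\frac{768}n(\mathcal K_t+1).\tag{15}$$

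*Growth in one pass.* Let $\Pi_t$ be the orthogonal projector onto the span of the functionals of pass $t$. Given the Haar matrices and the earlier answers, the new answers are Gaussian with identity covariance. Their mean has norm $\theta\sqrt n\,\|\Pi_t\underline{\mathbf Z}\|_F$. The chain rule gives

$$\mathcal K_t-\mathcal K_{t-1}=\tfrac12\theta^2n\,\mathbb E\|\Pi_t\underline{\mathbf Z}\|_F^2,\qquad\mathcal K_0=0 .$$

The function $\|\Pi_t\underline{\mathbf Z}\|_F$ is selected by the earlier answers. It is 2-Lipschitz, because $\|UV^*-U'V'^*\|_F\le\|U-U'\|_F+\|V-V'\|_F$ and each pair of Haar matrices occurs in at most two slices. Its second moment under $\pi$ is at most $MI_3R/n^2$.

Put $u=MI_3R/n\ge1$. By (15),

$$\mathcal K_t+u\le(1+385\theta^2)(\mathcal K_{t-1}+u),\qquad\text{and hence}\qquad\mathcal K_v+1\le(20\theta)^{2v}u .$$

Let $Q_i$ be the Fourier slices of the output, scaled to have orthonormal columns, and pad $V_i$ with zero rows. The function $f=\big(\sum_i\|V_i^*Q_i\|_F^2\big)^{1/2}$ is 2-Lipschitz, and $\mathbb E_\pi f^2\le3R^2I_3/n$. Applying (15) again gives

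$$\mathbb Ef^2\le RI_3\Big(\frac{6R}n+\frac{768(20\theta)^{2v}M}{n^2}\Big)\le0.08\,RI_3 .\tag{16}$$

This bound remains true after averaging over the algorithm's random choices.

*The error.* A real $n\times n$ Gaussian matrix has norm above $3\sqrt n$ with probability at most $e^{-n/2}$ [24, Theorem II.13]. Let $\mathcal E$ be the event that every Fourier slice of $\underline{\mathbf G}$ has norm at most $5\sqrt n$. Treating real and imaginary parts separately gives $\mathbb P(\mathcal E)\ge1-2I_3e^{-n/2}\ge\frac12$.

On $\mathcal E$, each slice satisfies $\sigma_R^{(i)}\ge0.9\,\theta\sqrt n$ and $\sigma_{R+1}^{(i)}\le5\sqrt n$. So all gaps are at most $\tau$, and almost surely $0<\Delta(\underline{\mathbf X})^2\le25n^2I_3$. Since $\theta\ge50$, we also have

$$\|X^{(i)}Q_i\|_F^2\le2\theta^2n\|V_i^*Q_i\|_F^2+150nR\le\theta^2n\big(2\|V_i^*Q_i\|_F^2+0.06R\big).$$

The excess squared error on $\mathcal E$ is therefore

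$$\sum_i\Big(\sum_{j\le R}(\sigma_j^{(i)})^2-\|X^{(i)}Q_i\|_F^2\Big)\ge\theta^2n\,(0.75RI_3-2f^2).$$

By (16), $\mathbb E[f^2\mid\mathcal E]\le0.16RI_3$. The conditional expected excess is thus at least $0.43\,\theta^2nRI_3$. Some fixed input in $\mathcal E$ with $\Delta(\underline{\mathbf X})>0$ has at least this expected excess. Dividing by $\Delta(\underline{\mathbf X})^2\le25n^2I_3$, and using $n\le101(1000/\tau)^v\sqrt M$, gives a relative excess of at least

$$\frac{43R}{\tau^2n}\ge\frac{0.4}{1000^v}\,\frac R{\sqrt M}\,\tau^{v-2}.\qquad∎$$
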